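# With Attacked Demonstrations, Linear Transformers Miss the Robust Bayes Error and Optimal In-Context Learners Approach It at Rate $1/\sqrt{\log N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumano (2026) proved that an adversarially pretrained linear transformer approaches the robust Bayes error on unseen Gaussian-mixture tasks at rate $1/N$, given $N$ clean demonstrations. We determine how far this guarantee extends when the adversary may also move each demonstration by at most $\eta$. Linear transformers then have an error floor that no depth, width, or pretraining removes. They can be at chance while the robust Bayes error is nearly zero. General predictors can approach the robust Bayes error if and only if $\eta$ is below an explicit critical radius. Below that radius, the optimal excess error is $(c^\star+o(1))\,\eta/\sqrt{2\log N}$ for an explicit constant $c^\star$, and one softmax attention layer with a ReLU readout attains it. With unlimited demonstrations but only their moments up to order $k$, the optimal excess error is $(c^\star+o(1))\,\eta/\sqrt{2k}$, with the same constant.

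## 1 Introduction

A robust foundation model is pretrained adversarially once and then adapted cheaply. Kumano (2026) gave this idea a precise guarantee for rotated Gaussian mixtures. After adversarial pretraining on $T$ tasks, a deep enough linear transformer comes within $O(T^{-1/2}+N^{-1})$ of the robust Bayes error of a new task, given $N$ demonstrations.

The adversary in that theorem perturbs only the query. Yet the demonstrations reach the model through the same prompt, and whoever can edit the query can often edit them too. This raises the following question: *How close to the robust Bayes error can an in-context learner come when every input in its prompt may be perturbed?*

One might expect a constant gap, since shifting all demonstrations shifts the apparent mean. A particular feature of this task family can prevent it. Tasks differ by a rotation, which turns the covariance together with the mean. To fake a turn of the covariance, the adversary must move distant points a long way, and its budget does not allow this. The task therefore remains visible in the extremes of the sample and in its high-order moments. A linear transformer reads neither.

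Our results are the following:

- Linear transformers have excess error at least $c\min\{\eta,1\}$, uniformly in their size and in $N$. On some tasks they are at chance, while a softmax transformer is almost perfect.
- The robust Bayes error can be approached exactly when $\eta<\eta^\star$, for an explicit $\eta^\star$. The optimal excess error is then asymptotic to $c^\star\eta/\sqrt{2\log N}$, and one softmax layer attains it.
- The optimal excess error from moments of order at most $k$ is asymptotic to $c^\star\eta/\sqrt{2k}$.
- In the high-dimensional regime where $\Theta(\sqrt d)$ clean demonstrations suffice, a constant $\eta$ raises the requirement to $\exp(\Omega(d))$.

## 2 Related Work

**Robust Gaussian classification.** Bhagoji et al. (2019) and Dan et al. (2020) characterized the robust Bayes classifier for Gaussian mixtures. Bounding robust error from below by coupling the two classes is due to Bhagoji et al. (2019) and Pydi and Jog (2020). We apply that principle to entire prompts, with the pair of tasks chosen according to the query.

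**Attacks on in-context learning.** Anwar et al. (2025) showed that replacing one demonstration, with no norm constraint, hijacks a trained single-layer linear transformer. Fu and Wang (2026) studied adversarial training against perturbed suffixes in in-context regression. Our adversary is a norm-bounded analogue of targeted poisoning, in which a fraction of the sample is replaced with knowledge of the test point (Hanneke et al., 2022). We compare our results with the closest work, Kumano (2026), in Section 3.6.

**Wasserstein contamination.** Zhu et al. (2022), Liu and Loh (2021), and Chao and Dobriban (2023) studied estimation when all samples can be moved. When only the mean displacement is bounded, a Gaussian covariance cannot be estimated consistently (Liu and Loh, 2021). A bound on each displacement behaves differently. Our predictors keep all tasks compatible with the data, in the spirit of minimum-distance estimation (Donoho and Liu, 1988).

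**Gaussian tails and polynomials.** Geffroy (1961) showed that the convex hull of a Gaussian sample approaches an ellipsoid of Mahalanobis radius $\sqrt{2\log N}$. Logarithmic rates for a Gaussian variance also occur in non-adversarial deconvolution (Matias, 2002). Lemma C.1 uses the flow method of Moser (1965). Lemma D.1 is a restricted-range inequality of the type introduced by Mhaskar and Saff (1984). We prove the versions that we need.

## 3 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal O(d)$ for the orthogonal group, and $\phi,\Phi$ for the standard normal density and distribution function. The image of a law $P$ under a map $T$ is $T_\#P$. The relation $W_\infty(P,P')\le\eta$ means that $P$ and $P'$ can be coupled at distance at most $\eta$ almost surely. Positive constants $c,C$ may change from line to line. They may depend on the problem parameters and on quantities fixed within a proof, but never on $N$, $k$, or the task.

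### 3.1 Problem Setting

**Task distribution.** We use the tasks of Kumano (2026). Let $P:=\mathcal N(\mu,\Sigma)$. A task is a matrix $U\in\mathcal O(d)$. A sample from it is $(x,y)=(yUa,y)$, where $y$ is uniform on $\{\pm1\}$ and $a\sim P$ is independent of $y$. Thus $yx$ has law $P_U:=U_\#P$. A prompt contains $N$ independent demonstrations $(x_n,y_n)$ and an independent query $x$ with hidden label $y$.

**Whole-prompt error.** A predictor $f$ is any Borel function of the prompt. The adversary sees the prompt and $y$. It moves the query by at most $\rho$ and each demonstration by at most $\eta$:
$$
\mathcal E_{N,U}(f):=\mathbb P\Big(\exists\,\|\Delta\|\le\rho,\ \|\Delta_n\|\le\eta:\ \ y\,f\big(x+\Delta;\{(x_n+\Delta_n,y_n)\}_{n=1}^N\big)\le0\Big).
$$
The event is a projection of a Borel set, so it is measurable after completion. Kumano's setting is $\rho=\epsilon\sqrt d$ and $\eta=0$.

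Let $\bar{\mathcal E}_N(f)$ be the average of $\mathcal E_{N,U}(f)$ over Haar-distributed $U$, and let $\mathcal E_N^{\rm opt}:=\inf_f\sup_U\mathcal E_{N,U}(f)$. All our lower bounds hold for the average, and all our upper bounds hold for every task. Predictors may depend on $(\mu,\Sigma,\rho,\eta,N)$, so the lower bounds cover every pretraining method.

**Robust Bayes error.** Put $\sigma(u):=\sqrt{u^\top\Sigma u}$. Let $h:=(\Sigma+\tau I)^{-1}\mu$, where $\tau\ge0$ is the unique value with $\tau\|h\|=\rho$, and let $w:=h/\|h\|$. When $U$ is known, the classifier $x\mapsto(Uw)^\top x$ minimizes the robust error, and its error is $\mathcal E^\star:=\Phi(-\sigma(h))$ (Kumano, 2026, Lemma B.4). We write $q_\pm$ for the density of $\mathcal N(\pm(\mu-\rho w),\Sigma)$.

**Linear transformers.** The tokens are $(x_n,y_n)$ and $(x,0)$. Layer $j$ multiplies every token by $I+\mathbf P_j\mathbf G\mathbf Q_j$, where $\mathbf G$ is the second-moment matrix of the current demonstration tokens. By induction, the output depends on the demonstrations only through
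$$
\frac1N\sum_n y_nx_n\qquad\text{and}\qquad\frac1N\sum_n x_nx_n^\top. \tag{1}
$$
We use no other property. Our bounds therefore also allow several heads and a linear embedding of any width.

**Softmax transformers.** We use a single layer of softmax heads with affine query, key, and value maps, through which the query attends to the demonstrations. A ReLU network then reads the query and the head outputs.

**Critical radius.** An eigenvalue of $\Sigma$ is *active* if its spectral projector $\Pi$ satisfies $\Pi\mu\ne0$. The number of active eigenvalues is Kumano's Krylov dimension $r$. Define
$$
\eta^\star:=\begin{cases}\min_{\Pi\text{ active}}\|\Pi\mu\|&\text{if every active eigenvalue is simple},\\0&\text{otherwise}.\end{cases}
$$
This radius is positive for almost every $(\mu,\Sigma)$.

**Sharp constant.** Let $\mathfrak m$ be the space of skew-symmetric matrices $\Omega$ with $\Pi\Omega\Pi=0$ for every eigenspace projector $\Pi$ of $\Sigma$. Define
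$$
|\Omega|_\Sigma:=\max_{\|u\|=1}\frac{|u^\top\Omega\Sigma u|}{\sigma(u)},\qquad K_\Sigma:=\{\Omega\in\mathfrak m:|\Omega|_\Sigma\le1\},
$$
$$
c^\star:=\int_{w^\perp}\Big(\max_{\Omega\in K_\Sigma}w^\top\Omega b\Big)\,q_+(b)\,db. \tag{2}
$$
Geometrically, $|\Omega|_\Sigma$ is the speed, in Hausdorff distance, at which $e^{s\Omega}$ moves the covariance ellipsoid.

Since $2u^\top\Omega\Sigma u=u^\top(\Omega\Sigma-\Sigma\Omega)u$, this speed vanishes only if $\Omega$ commutes with $\Sigma$. It is therefore a norm on $\mathfrak m$, and $c^\star<\infty$. If $\eta^\star>0$, the diagonal blocks of any skew-symmetric matrix annihilate $w$. Then $\{\Omega w:\Omega\in\mathfrak m\}=w^\perp$, so $c^\star>0$.

**Assumption 3.1.** Throughout, $d\ge2$, $\Sigma\succ0$, $0\le\rho<\|\mu\|$, and $\eta>0$.

### 3.2 No Linear Transformer Approaches the Robust Bayes Error

**Theorem 3.2 (Error floor for linear transformers).**

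(a) *There is $c>0$, depending only on $(\mu,\Sigma,\rho)$, such that for every $N$ and every linear transformer $f$,*
$$\bar{\mathcal E}_N(f)\ge\mathcal E^\star+c\min\{\eta,1\}.$$

(b) *For every $d\ge2$ and $\delta>0$, there is an instance with $r=1$, $\eta=\rho<\eta^\star$, and $\mathcal E^\star\le\delta$ on which $\bar{\mathcal E}_N(f)\ge\frac12-\delta$ for every $N$ and every linear transformer $f$.*

Appendix B contains the proof. The adversary gives the sample exactly the statistics (1) of a rotated task. It cannot rotate the outlying points, so it leaves them in place and compensates with the others.

Because $r=1$ in part (b), one linear layer is asymptotically optimal there when the demonstrations are clean. Because $\eta<\eta^\star$, the next theorem gives a softmax transformer with error at most $2\delta$ for large $N$, even under attack. The failure is therefore due to the architecture.

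### 3.3 One Softmax Layer Attains the Optimal Rate and Constant

**Theorem 3.3 (Optimal excess error).**

(a) *If $\eta\ge\eta^\star$, then $\inf_N\inf_f\bar{\mathcal E}_N(f)>\mathcal E^\star$.*

(b) *If $\eta<\eta^\star$, then as $N\to\infty$,*
$$
\mathcal E_N^{\rm opt}-\mathcal E^\star=(c^\star+o(1))\,\frac{\eta}{\sqrt{2\log N}}.
$$

(c) *If $\eta<\eta^\star$ and $\delta>0$, then for all large $N$ a softmax transformer has excess error at most $(1+\delta)c^\star\eta/\sqrt{2\log N}$ on every task. Its number of heads does not depend on $N$, and it has $O((\log N)^{d(d-1)/2})$ ReLU units.*

Appendix C contains the proof, which has three ideas.

**Reading the extremes.** The demonstrations of one class fill an ellipsoid of Mahalanobis radius $\ell:=\sqrt{2\log N}$. A softmax head measures the extent of this ellipsoid in one direction, and the attack changes that extent by at most $\eta$. The tasks $U$ and $Ue^{s\Omega}$ can thus be separated once $s\ell|\Omega|_\Sigma$ exceeds $2\eta$.

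**Hiding a rotation.** Below this threshold, the adversary can make the two tasks look identical. Rotating the sample rigidly would waste budget on motion along the level sets of the density. We cancel that motion with a flow that preserves the Gaussian law. This step makes the constants match.

**Converting uncertainty into error.** For each query near the decision boundary, the adversary chooses the hidden rotation that harms that query most. Integrating this harm over the boundary gives (2).

### 3.4 Moments of Order $k$ Are Worth $e^{k}$ Demonstrations

We next ask how much higher moments help, in the population limit. An attack now replaces the law of $(x,y)$ by the law of $(x+\Delta',y)$, where $\Delta'$ is random with $\|\Delta'\|\le\eta$. An *order-$k$ predictor* is a Borel function of the query and of the attacked moments $\mathbb E[x^\alpha y^j]$ with $|\alpha|\le k$ and $j\in\{0,1\}$. As before, it errs if some pair of attacks on the context and the query makes it err. Let $\mathcal E^{(k)}$ be the infimum of the worst-task error over such predictors.

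**Theorem 3.4 (Optimal excess error from moments).** *If $\eta<\eta^\star$, then as $k\to\infty$,*
$$
\mathcal E^{(k)}-\mathcal E^\star=(c^\star+o(1))\,\frac{\eta}{\sqrt{2k}}.
$$

Appendix D contains the proof. By Theorem 3.3, exact moments up to order $k$ give the same leading error as $e^{k}$ individual demonstrations. The reason is that a polynomial of degree $k$, multiplied by the Gaussian density, can concentrate near Mahalanobis radius $\sqrt{2k}$ but not beyond it.

The theorem also limits richer architectures. Suppose that $L$ linear attention layers alternate with tokenwise polynomial maps of degree $m\ge2$. Before attention layer $j$, each token is a polynomial of degree at most $m^{j-1}$ in its own input, with coefficients determined by earlier second-moment matrices. The model is thus a predictor of order $2m^{L-1}$. At any width, its population excess error is at least $(c^\star/2-o(1))\,\eta\,m^{-(L-1)/2}$ as $L\to\infty$.

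### 3.5 Other Theoretical Results

**Attacks that do not see the query.** Suppose that the demonstrations must be corrupted before the query is drawn. Theorem E.1 shows that the critical radius is unchanged and that the optimal excess error below it is $\Theta(1/\log N)$.

**Demonstration complexity.** Kumano (2026, Theorem F.1) identified a regime with $\rho=\Theta(\sqrt d)$ in which $\Theta(\sqrt d)$ clean demonstrations are necessary and sufficient. Theorem E.2 shows that, once $\eta$ exceeds a constant, every predictor is at chance in this regime unless $N\ge\exp(\Omega(\eta^2d))$. The order of the exponent cannot be improved in general.

### 3.6 Comparison with Prior Work

We keep the tasks, query attack, and benchmark of Kumano (2026), and change only the assumption that $\eta=0$.

| | Clean demonstrations | Attacked demonstrations |
|---|---|---|
| Excess error of the best linear transformer | $O(1/N)$ | at least $c\min\{\eta,1\}$ |
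| Excess error of the best predictor | $O(1/N)$ | $\sim c^\star\eta/\sqrt{2\log N}$ if $\eta<\eta^\star$; bounded away from zero otherwise |
| Demonstrations in high dimension | $\Theta(\sqrt d)$ | $\exp(\Omega(\eta^2d))$ for $\eta$ above a constant |

## 4 Numerical Example

Let $d=2$, $\mu=(2,0)$, $\Sigma=\operatorname{diag}(1,4)$, and $\rho=\eta=1$. Then $w=(1,0)$, $\eta^\star=2$, and $\mathcal E^\star=\Phi(-1)\approx15.9\%$. The generator of unit-speed rotations has $|\Omega|_\Sigma=1$, so
$$c^\star=\phi(1)\,\mathbb E|\mathcal N(0,4)|\approx0.386.$$
The leading term of the optimal excess error is about $7.3$ percentage points at $N=10^6$. It falls to one point only at $N\approx10^{324}$. These figures evaluate the asymptotic formula and are not simulations.

## 5 Conclusion and Limitations

Clean demonstrations are necessary for both the optimality of linear transformers and the rate $1/N$. Under attack, the information that identifies the task lies in the tails of the sample. Softmax attention can read it, and we have determined the best rate and constant at which any predictor can do so.

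Our upper bounds are constructions, and we do not show that gradient-based pretraining finds them. They rely on exactly Gaussian tails, and their size grows at least exponentially in $d$. The sharp constants are asymptotic at fixed $d$, and Theorem 3.4 concerns population moments. For $\eta\ge\eta^\star$, we prove that the error floor is positive but do not compute it.

## References

- U. Anwar, J. von Oswald, L. Kirsch, D. Krueger, and S. Frei. Understanding in-context learning of linear models in transformers through an adversarial lens. *TMLR*, 2025.
- A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
- C. Dan, Y. Wei, and P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.
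- D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.
- S. Fu and D. Wang. Understanding and improving continuous adversarial training for LLMs via in-context learning theory. arXiv:2604.12817, 2026.
- J. Geffroy. Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris*, 1961.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.
- S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
- Z. Liu and P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969, 2021.
- C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 2002.
- H. Mhaskar and E. Saff. Extremal problems for polynomials with exponential weights. *Trans. AMS*, 1984.
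- J. Moser. On the volume elements on a manifold. *Trans. AMS*, 1965.
- M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- B. Zhu, J. Jiao, and J. Steinhardt. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

## A From Uncertainty About the Task to Robust Error

Since $\mu-\rho w=\Sigma h$, we have $q_+(b)/q_-(b)=e^{2h^\top b}$. Hence $q_+>q_-$ exactly where $w^\top b>0$, and
$$
\int\min(q_+,q_-)=2\mathcal E^\star,\qquad P(w^\top a\le\rho)=\mathcal E^\star .
$$
For a compact convex set $K=-K$ of skew-symmetric matrices, put
$$
\kappa_K(b):=\max_{\Omega\in K}w^\top\Omega b,\qquad c_K:=\int_{w^\perp}\kappa_K\,q_+ .
$$
Thus $c^\star=c_{K_\Sigma}$. We also write $M(a):=\|\Sigma^{-1/2}(a-\mu)\|$.

**Lemma A.1 (Pairing two prompts).** *Let $(a,a_1,\dots,a_N)$ and $(a',a_1',\dots,a_N')$ each be an i.i.d. sample from $P$, jointly distributed with a random $R\in\mathcal O(d)$. Suppose that on an event $\mathcal A$,*

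1. $\|a+Ra'\|\le2\rho$, *and*
2. $\|a_n-Ra_n'\|\le2\eta$ *for every $n$.*

*Then $\bar{\mathcal E}_N(f)\ge\mathbb P(\mathcal A)/2$ for every predictor $f$. The same lower bound holds for restricted predictors under the following replacements of condition 2.*

- *For linear transformers: the families $(a_n)$ and $(Ra_n')$ can be moved, by at most $\eta$ per point, to families with equal first and second empirical moments.*
- *For order-$k$ predictors: $P$ and $P_R$ lie within $W_\infty$-distance $\eta$ of two laws with equal moments up to order $k$.*

*Proof.* Draw a Haar matrix $U$ and labels $y_n$ independently of everything else. Then $UR$ is also Haar and independent of the samples and labels. Form two prompts:

- demonstrations $(y_nUa_n,y_n)$ and query $Ua$, with label $+1$;
- demonstrations $(y_nURa_n',y_n)$ and query $-URa'$, with label $-1$.

Each has the law of a random prompt conditioned on its query label. Their two error probabilities therefore sum to $2\bar{\mathcal E}_N(f)$.

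On $\mathcal A$, move both queries to their midpoint, and do the same with each pair of demonstrations. The predictor returns one value on both prompts, so it errs on at least one. In the two variants, the stated attacks equalize all statistics that the predictor reads, which has the same effect. ∎

**Lemma A.2 (Coupling the queries).** *Let $0<c<c_K$. For all small $s\ge0$, there is a random triple $(a,a',\Omega)$ with $a,a'\sim P$, $\Omega\in K$, and*
$$\mathbb P\big(\|a+e^{s\Omega}a'\|\le2\rho\big)\ge2\mathcal E^\star+cs.$$

*Proof.* Choose a smooth, compactly supported map $\Omega:\mathbb R^d\to K$ such that $\chi(b):=\Omega(b)b$ satisfies $\int_{w^\perp}(w^\top\chi)\,q_+>c$. To obtain it, cover a large ball by small balls, take a maximizer in the definition of $\kappa_K$ at each center, and average with a partition of unity. The values stay in $K$ because $K$ is convex and contains $0$.

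For small $s$, the map $\Psi_s(b):=e^{-s\Omega(b)}b$ is a diffeomorphism, equal to the identity outside a fixed compact set. If $b'\sim q_-$, then $\Psi_s^{-1}(b')$ has density
$$
q_s=(q_-\circ\Psi_s)\det D\Psi_s=q_--s\operatorname{div}(q_-\chi)+O(s^2),
$$
uniformly on that set. Dominated convergence and the divergence theorem give
$$
\frac{d}{ds}\Big|_{s=0}\int\min(q_+,q_s)=-\int_{w^\top b>0}\operatorname{div}(q_-\chi)=\int_{w^\perp}(w^\top\chi)\,q_->c,
$$
where we used $q_-=q_+$ on $w^\perp$.

A maximal coupling now gives $b\sim q_+$ and $b'\sim q_-$ with $b'=\Psi_s(b)$ with probability at least $2\mathcal E^\star+cs$. Set $a:=b+\rho w$, $a':=-b'+\rho w$, and $\Omega:=\Omega(b)$. Both $a$ and $a'$ have law $P$. On the coupling event, $a+e^{s\Omega}a'=\rho(w+e^{s\Omega}w)$, which has norm at most $2\rho$. ∎

**Lemma A.3 (Cost of the worst small rotation).** *As $s\downarrow0$,*
$$P\big(\exists\,\Omega\in sK:\ (e^\Omega w)^\top a\le\rho\big)\le\mathcal E^\star+c_Ks+o(s).$$

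*Proof.* The vector $a-\rho w$ has density $q_+$. Write it as $tw+b$ with $b\perp w$. Since $w^\top\Omega w=0$, every $\Omega\in sK$ satisfies
$$(e^\Omega w)^\top a-\rho\ge t-s\kappa_K(b)-Cs^2\|a\|.$$
The event $\|a\|>s^{-1/2}$ has probability $o(s)$. The probability in the lemma is therefore at most
$$
\mathcal E^\star+\int_{w^\perp}\int_0^{s\kappa_K(b)+Cs^{3/2}}q_+(tw+b)\,dt\,db+o(s).
$$
Because $\sup_tq_+(tw+b)\le Ce^{-c\|b\|^2}$, dominated convergence shows that the double integral is $c_Ks+o(s)$. ∎

**Lemma A.4 (One classifier for two tasks).** *Let $\mathcal E_U(g)$ be the error on task $U$ of a Borel classifier $g:\mathbb R^d\to\mathbb R$ under query attacks of radius $\rho$. For all $g$, $U$, and $V$,*
$$\mathcal E_U(g)+\mathcal E_V(g)\ge2\mathcal E^\star+c\|Uw-Vw\|^2.$$

*Proof.* The attack $-y\rho Uw$ gives the two classes the densities $q_\pm(U^\top x)$. Hence
$$
\mathcal E_U(g)\ge\mathcal E^\star+\frac12\int_{\{g(x)\,(Uw)^\top x\le0\}}|q_+-q_-|(U^\top x)\,dx,
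$$
and likewise for $V$. On the unit ball, the integrand is at least $c|(Uw)^\top x|$.

Let $\alpha$ be the angle between $Uw$ and $Vw$. Every point at which $(Uw)^\top x$ and $(Vw)^\top x$ have opposite signs belongs to at least one of the two domains of integration. These points form a double wedge of angle $\alpha$. Keep the angular middle half of this wedge, inside the unit ball and at distance at least $1/2$ from its edge. This region has volume at least $c\alpha$, and both linear forms have absolute value at least $c\alpha$ on it. Finally, $\alpha\ge\|Uw-Vw\|$. ∎

## B Linear Transformers: Proof of Theorem 3.2

**Lemma B.1 (Forging two moments).** *For every $\delta>0$ there is $C_\delta$, depending only on $\delta$ and $\Sigma$, with the following property. For any $N$, let $\zeta_1,\dots,\zeta_N$ be i.i.d. $\mathcal N(0,\Sigma)$. With probability at least $1-\delta$, for every $R\in\mathcal O(d)$ there are points $\tilde\zeta_n$ with*
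$$\|\tilde\zeta_n-\zeta_n\|\le C_\delta\|R-I\|$$
*whose first and second empirical moments equal those of $(R\zeta_n)$.*

*Proof.* Let $J:=\{n:\|\zeta_n\|\le B\}$. Let $m$ and $S$ be the averages of $\zeta_n$ and $\zeta_n\zeta_n^\top$ over $J$. Let $m_*$ and $S_*$ be the corresponding sums over $n\notin J$, also divided by $|J|$.

Fix a small $\theta>0$. By the law of large numbers, we can choose $B$ and then $N_0$ so that, for each $N\ge N_0$, the tuple $(m,S,m_*,S_*)$ is within $\theta$ of $(0,\Sigma,0,0)$ with probability at least $1-\delta$. On this event, define
$$
m':=m+m_*-R^\top m_*,\qquad S':=S+S_*-R^\top S_*R.
$$
These differ from $m$ and $S$ by at most $2\theta\|R-I\|\le4\theta$. For small $\theta$, both $A:=S-mm^\top$ and $A':=S'-m'm'^\top$ lie between $\Sigma/2$ and $2\Sigma$. Put
$$
\tilde\zeta_n:=R\big(m'+A'^{1/2}A^{-1/2}(\zeta_n-m)\big)\quad(n\in J),\qquad\tilde\zeta_n:=\zeta_n\quad(n\notin J).
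$$
Then
$$
\sum_n\tilde\zeta_n=|J|(Rm'+m_*)=R\sum_n\zeta_n,\qquad\sum_n\tilde\zeta_n\tilde\zeta_n^\top=|J|(RS'R^\top+S_*)=R\sum_n\zeta_n\zeta_n^\top R^\top.
$$
The matrix square root is Lipschitz between $\Sigma/2$ and $2\Sigma$, and only points of norm at most $B$ move. This gives the displacement bound.

For $N<N_0$, take $\tilde\zeta_n:=R\zeta_n$, and enlarge $C_\delta$ so that it exceeds $\max_{n<N_0}\|\zeta_n\|$ with probability at least $1-\delta$. ∎

**Proof of Theorem 3.2.** In both parts, take $a_n'=a_n=\mu+\zeta_n$ in Lemma A.1.

**Part (a).** Let $K$ consist of the skew-symmetric matrices of operator norm at most one. Then $\kappa_K(b)=\|b\|$ on $w^\perp$, so $c_K>0$. Choose $s_0>0$ so that Lemma A.2 holds with $c=c_K/2$ for $0\le s\le s_0$. Put
$$s:=\min\{s_0,\ \eta/(C_{1/2}+\|\mu\|)\}.$$

Draw the $\zeta_n$ first. If the event of Lemma B.1 with $\delta=1/2$ occurs, draw $(a,a',\Omega)$ afresh from Lemma A.2 and set $R:=e^{s\Omega}$. Otherwise use that lemma at $s=0$ and set $R:=I$. In both cases $a$ and $a'$ have conditional law $P$, so each is independent of the demonstrations.

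In the first case, the points $R\mu+\tilde\zeta_n$ are within $\eta$ of the $a_n$ and have the same two empirical moments as the $Ra_n$. In the second case, the demonstrations already agree. Lemma A.1 gives $\bar{\mathcal E}_N(f)\ge\mathcal E^\star+c_Ks/8$.

**Part (b).** Take $\mu=(1,0,\dots,0)$, $\Sigma=\varsigma^2\operatorname{diag}(1,4,\dots,4)$, and $\rho=\eta=3/4$. Then $r=1$, $\eta^\star=1$, and $\mathcal E^\star=\Phi(-1/(4\varsigma))$. Let $R$ be a quarter turn in the first two coordinates, so that $\|\mu\pm R\mu\|=\sqrt2$. Put $\bar\mu:=(\mu+R\mu)/2$.

Move $a_n$ to $\bar\mu+\tilde\zeta_n$ and $Ra_n$ to $\bar\mu+R\zeta_n$. The two families have equal first and second moments. By scaling, $C_\delta$ can be taken proportional to $\varsigma$. With probability at least $1-\delta$, all displacements are thus at most $1/\sqrt2+O(\varsigma)$, which is below $3/4$ for small $\varsigma$.

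Take $a':=a$. For small $\varsigma$, we have $\|a+Ra\|\le\sqrt2+2\|a-\mu\|\le3/2$ with probability at least $1-\delta$, and also $\mathcal E^\star\le\delta$. Lemma A.1 gives $\bar{\mathcal E}_N(f)\ge(1-2\delta)/2$. ∎

## C The Optimal Rate: Proof of Theorem 3.3

### C.1 Which rotations can be hidden

**Lemma C.1 (Transport to a rotated task).** *For $\Omega\in K_\Sigma$ and $0\le s\le1$, there is a $C$-Lipschitz map $T=T_{s,\Omega}$, depending continuously on $\Omega$, such that $T_\#P=P_{e^{s\Omega}}$ and*
$$
\|T(a)-a\|\le s(1+Cs)M(a)+Cs.
$$

*Proof.* Write $\zeta:=a-\mu$ and $\xi:=\Sigma^{-1}\zeta$. The density $\varphi$ of $\mathcal N(0,\Sigma)$ satisfies $\nabla\varphi=-\xi\varphi$. Define a skew-symmetric matrix field and a vector field by
$$
A(\zeta):=\frac{(\Omega\zeta)\xi^\top-\xi(\Omega\zeta)^\top}{1+\|\xi\|^2},\qquad v:=\frac{\operatorname{div}(\varphi A)}{\varphi}=\operatorname{div}A-A\xi,
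$$
where the divergence acts on rows. Skew-symmetry gives $\operatorname{div}(\varphi v)=\sum_{i,j}\partial_i\partial_j(\varphi A_{ij})=0$.

The derivatives of $A$ of order $j\le2$ are $O((1+\|\zeta\|)^{-j})$, uniformly over $\Omega\in K_\Sigma$. Hence $v$ is globally Lipschitz. Its flow $\psi_s$ is $C$-Lipschitz, preserves $\varphi$ by Liouville's formula, and satisfies
$$\psi_s(\zeta)=\zeta+sv(\zeta)+O(s^2(1+\|\zeta\|)).$$

Set $T(a):=e^{s\Omega}(\mu+\psi_s(\zeta))$. Then $T_\#P=P_{e^{s\Omega}}$, and
$$
T(a)-a=s(\Omega\zeta+v)+O(s+s^2\|\zeta\|),\qquad
\Omega\zeta+v=\frac{\xi\,(\xi^\top\Omega\zeta)}{1+\|\xi\|^2}+\frac{\Omega\zeta}{1+\|\xi\|^2}+\operatorname{div}A.
$$
The last two terms are bounded. The first has norm at most $M(a)$, because
$$|\xi^\top\Omega\zeta|=|\xi^\top\Omega\Sigma\xi|\le\|\xi\|\sigma(\xi)=\|\xi\|M(a).$$
Since $\|\zeta\|\le CM(a)$, the bound follows. ∎

**Lemma C.2 (Rigidity).** *Let $0<\eta'<\eta^\star$ and $\gamma>0$. There are $\theta,s_0>0$ with the following property. Suppose that $s\le s_0$ and that $R\in\mathcal O(d)$ satisfies*
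$$
|u^\top(R\mu-\mu)|\le2\eta',\qquad|\sigma(R^\top u)-\sigma(u)|\le s
$$
*for all $u$ in some $\theta$-net of the unit sphere. Then $R\mu=e^\Omega\mu$ and $Rw=e^\Omega w$ for some $\Omega\in(1+\gamma)sK_\Sigma$.*

*Proof.* Take $\theta\le1/4$ with $\eta'/(1-\theta)<\eta^\star$. The usual net bounds give
$$\|R\mu-\mu\|\le\frac{2\eta'}{1-\theta},\qquad\|R\Sigma R^\top-\Sigma\|\le Cs.$$

Let $\mathcal H$ be the group of orthogonal matrices that commute with $\Sigma$. By compactness, the distance from $R$ to $\mathcal H$ tends to zero uniformly as $s_0\to0$. The space $\mathfrak m$ is complementary to the Lie algebra of $\mathcal H$. The inverse function theorem therefore gives $R=e^\Omega H$ with $H\in\mathcal H$ and $\Omega\in\mathfrak m$, where $\Omega\to0$ uniformly as $s_0\to0$.

For small $s_0$, it follows that $\|H\mu-\mu\|<2\eta^\star$. The matrix $H$ acts by a sign on each active eigenspace, and one negative sign would give $\|H\mu-\mu\|\ge2\eta^\star$. Hence $H\mu=\mu$, and so $Hw=w$.

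It remains to bound $\Omega$. Uniformly over unit vectors $u$,
$$
\sigma(R^\top u)=\sigma(e^{-\Omega}u)=\sigma(u)+\frac{u^\top\Omega\Sigma u}{\sigma(u)}+O(|\Omega|_\Sigma^2).
$$
The fraction is $C|\Omega|_\Sigma$-Lipschitz in $u$. Maximizing over the net gives $s\ge(1-C\theta-C|\Omega|_\Sigma)|\Omega|_\Sigma$. Small $\theta$ and $s_0$ make the factor in parentheses at least $1/(1+\gamma)$. ∎

### C.2 Lower bounds

**Part (a).** There is $H\in\mathcal H$ with $0<\|H\mu-\mu\|\le2\eta$. If an active eigenvalue is repeated, take a small rotation in its eigenspace. Otherwise reflect the active eigenvector that attains $\eta^\star$. We have $Hw\ne w$ because $\mu=(\Sigma+\tau I)h$.

The laws $P_U$ and $P_{UH}$ have the same covariance. Under either task, the adversary can translate the signed demonstrations so that their mean is $U(\mu+H\mu)/2$. The attacked demonstrations $\tilde{\mathcal D}$ then have the same law under both tasks. Apply Lemma A.4 to $f(\cdot\,;\tilde{\mathcal D})$, and average over $\tilde{\mathcal D}$ and $U$. This gives
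$$\bar{\mathcal E}_N(f)\ge\mathcal E^\star+c\|Hw-w\|^2.$$

**Lower bound in part (b).** Let $\ell:=\sqrt{2\log N}$. Fix $\gamma\in(0,1)$ and put $s:=2(1-\gamma)\eta/\ell$. Draw $(a,a',\Omega)$ from Lemma A.2 with $K=K_\Sigma$ and $c=(1-\gamma)c^\star$. Independently draw i.i.d. $a_n\sim P$, and set
$$R:=e^{s\Omega},\qquad a_n':=R^\top T_{s,\Omega}(a_n).$$
Conditionally on $(a,a',\Omega)$, the $a_n'$ are i.i.d. with law $P$.

Since $M(a_n)^2\sim\chi_d^2$, for large $N$ we have $\max_nM(a_n)\le(1+\gamma)\ell$ with probability at least $1-N^{-\gamma}$. On this event, Lemma C.1 gives
$$\|a_n-Ra_n'\|\le2(1-\gamma^2)\eta+o(1)\le2\eta.$$
By Lemma A.1, every predictor satisfies
$$
\bar{\mathcal E}_N(f)\ge\mathcal E^\star+(1-\gamma)^2c^\star\eta/\ell-N^{-\gamma}.
$$
Since $N^{-\gamma}=o(1/\ell)$ and $\gamma$ is arbitrary, this is the required lower bound.

### C.3 The softmax construction

We now prove part (c), which also gives the upper bound in part (b). Fix $\gamma>0$ with $\eta':=\eta+3\gamma<\eta^\star$. Let $\mathcal U=-\mathcal U$ be a finite $\theta$-net of the sphere, with $\theta$ from Lemma C.2.

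**Attention heads.** For each $u\in\mathcal U$, use one head with values $t_n:=u^\top x_n+\|\mu\|(y_n-1)$ and scores $\beta t_n$, where $\beta:=(\log N)/\gamma$. Its output is
$$S_u:=\frac{\sum_nt_ne^{\beta t_n}}{\sum_ne^{\beta t_n}}.$$
The attention weights have entropy at most $\log N$, so $S_u$ is within $\gamma$ of $\max_nt_n$. Define
$$
S_u(V):=u^\top V\mu+\ell\,\sigma(V^\top u).
$$

Before the attack, $t_n\le u^\top U\mu+\sigma(U^\top u)G_n$, with equality when $y_n=1$. Here $G_n:=y_nu^\top U(a_n-\mu)/\sigma(U^\top u)$ are i.i.d. standard normal and independent of the labels. For fixed $\alpha>0$ and large $N$,
$$
\mathbb P\big(\max_nG_n>\ell+\alpha\big)\le e^{-\alpha\ell},\qquad
\mathbb P\big(\max_{n:y_n=1}G_n<\ell-\alpha\big)\le e^{-N\Phi(\alpha-\ell)/2}\le\exp(-ce^{\alpha\ell/2}).
$$
Take $\alpha:=\gamma/\|\Sigma\|^{1/2}$. An attack changes each $t_n$ by at most $\eta$. Thus, with probability $1-O(e^{-\alpha\ell})$, every attack satisfies
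$$
|S_u-S_u(U)|\le\eta+2\gamma\qquad\text{for all }u\in\mathcal U. \tag{3}
$$

**Readout.** Let $\mathcal V$ be an $\ell^{-2}$-net of $\mathcal O(d)$ of size $O((\log N)^{d(d-1)/2})$. Define
$$
\operatorname{pen}(V):=\max_{u\in\mathcal U}\big(|S_u-S_u(V)|-\eta'\big)_+,\qquad
f:=\max_{V\in\mathcal V}\Big[(Vw)^\top x-\frac{\ell}{\gamma}\operatorname{pen}(V)\Big].
$$
A ReLU network with $O(|\mathcal U||\mathcal V|)$ units computes this function exactly.

In what follows, assume (3) and $\|a\|\le\sqrt\ell$, where the clean query is $yUa$. This discards probability $o(1/\ell)$. For large $N$, the attacked query $\tilde x$ then has norm at most $\ell$.

**Positive queries.** A point $V_0\in\mathcal V$ nearest to $U$ has $|S_u(V_0)-S_u(U)|\le C/\ell\le\gamma$, and hence zero penalty. Therefore
$$f\ge(V_0w)^\top\tilde x\ge w^\top a-\rho-\ell^{-3/2}.$$
The error probability given $y=1$ is at most $\mathcal E^\star+o(1/\ell)$.

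**Negative queries.** If $f\ge0$, then some $V\in\mathcal V$ has $(Vw)^\top\tilde x\ge0$ and $\operatorname{pen}(V)\le\gamma$. By (3), $|S_u(V)-S_u(U)|\le2\eta'$ for all $u\in\mathcal U$. Combining the inequalities for $u$ and $-u$ gives
$$
|u^\top(V-U)\mu|\le2\eta',\qquad|\sigma(V^\top u)-\sigma(U^\top u)|\le2\eta'/\ell .
$$
Apply Lemma C.2 to $R=U^\top V$ and the net $U^\top\mathcal U$. It yields $Vw=Ue^\Omega w$ with $\Omega\in(2(1+\gamma)\eta'/\ell)K_\Sigma$.

The inequality $(Vw)^\top\tilde x\ge0$ now implies $(e^\Omega w)^\top a\le\rho$. By Lemma A.3, the error probability given $y=-1$ is at most $\mathcal E^\star+2(1+\gamma)c^\star\eta'/\ell+o(1/\ell)$.

Averaging the two cases gives, uniformly in $U$,
$$
\mathcal E_{N,U}(f)\le\mathcal E^\star+(1+\gamma)c^\star(\eta+3\gamma)/\ell+o(1/\ell).
$$
Taking $\gamma$ small completes the proof of Theorem 3.3. ∎

## D Learning from Moments: Proof of Theorem 3.4

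### D.1 Lower bound

**Lemma D.1 (Restricted range).** *For every $\gamma>0$, there are $\theta_0>0$ and $\delta_k\to0$ such that every polynomial $p$ on $\mathbb R^d$ of degree at most $k$ satisfies*
$$
\int_{\|x\|^2\ge2(1+\gamma)k}|p|\,e^{-(1-\theta_0)\|x\|^2/2}\le\delta_k\int|p|\,e^{-\|x\|^2/2}.
$$

*Proof.* Let $\mathcal F_k$ be the space of functions $\psi=pe^{-\|x\|^2/2}$ with $\deg p\le k$. We use the classical facts that it has an orthonormal basis of at most $(k+1)^d$ Hermite functions, each bounded by one, and that these are eigenfunctions of $-\nabla^2+\|x\|^2$ with eigenvalues at most $2k+d$.

The first fact gives $\|\psi\|_\infty\le(k+1)^{d/2}\|\psi\|_2$. Since $\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty$, we obtain $\|\psi\|_2\le(k+1)^{d/2}\|\psi\|_1$.

The second fact gives $\int\|x\|^2\psi^2\le(2k+d)\int\psi^2$. Because $x_i\psi\in\mathcal F_{k+1}$, induction on $j$ yields
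$$\int\|x\|^{2j}\psi^2\le\prod_{i=0}^{j-1}(2k+d+2i)\int\psi^2.$$
Summing the exponential series, for $0<\theta<1/2$ we get
$$\int e^{\theta\|x\|^2}\psi^2\le(1-2\theta)^{-k-d/2}\|\psi\|_2^2.$$

Put $\theta_0:=\theta^2$. By Cauchy–Schwarz, the left side of the lemma is at most
$$
\Big(\int e^{\theta\|x\|^2}\psi^2\Big)^{1/2}\Big(\int_{\|x\|^2\ge2(1+\gamma)k}e^{-(\theta-\theta^2)\|x\|^2}\Big)^{1/2}
\le C(k+1)^{d/2}\bigg[\frac{e^{-(1+\gamma)(\theta-2\theta^2)}}{\sqrt{1-2\theta}}\bigg]^k\|\psi\|_1.
$$
The bracket equals $1-\gamma\theta+O(\theta^2)$, which is below one for small $\theta$. ∎

**Lemma D.2 (Forging $k$ moments).** *Fix $\gamma\in(0,1)$ and let $t:=(1-\gamma)\eta/\sqrt{2k}$. For all large $k$ and all $\Omega\in K_\Sigma$, there is a law $\nu$ with $W_\infty(\nu,P_{e^{t\Omega}})\le\eta$ whose moments up to order $k$ equal those of $P$.*

*Proof.* Let $T:=T_{t,\Omega}$ and $B:=\{M\le(1+\gamma)\sqrt{2k}\}$. By Lemma C.1,
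$$\sup_{a\in B}\|T(a)-a\|\le(1-\gamma^2)\eta+o(1).$$
For large $k$, the same lemma shows that $M(T(a))\ge(1+\gamma/2)\sqrt{2k}$ when $a\notin B$.

**Compensating for the tail.** For $\deg p\le k$, put $\Lambda(p):=\int_{B^c}(p-p\circ T)\,dP$. The densities of $P$ and of $T_\#P=P_{e^{t\Omega}}$ are both at most $Ce^{-(1-Ct)M^2/2}$. Lemma D.1, in the coordinates $\Sigma^{-1/2}(a-\mu)$, therefore gives
$$\int_{B^c}\big(|p|+|p\circ T|\big)\,dP\le C\delta_k\int|p|\,dP.$$
For large $k$, this implies $\int|p|\,dP\le2\int_B|p|\,dP$, and hence $|\Lambda(p)|\le C\delta_k\int_B|p|\,dP$.

By the Hahn–Banach theorem in $L^1(P|_B)$, there is a function $\omega$ supported on $B$ with $|\omega|\le C\delta_k$ and $\int p\,\omega\,dP=\Lambda(p)$ for all such $p$. Since $\Lambda(1)=0$, the measure $P':=(1+\omega)P$ is a probability law for large $k$.

Let $T_0$ be the identity on $B$ and equal to $T$ elsewhere, and set $\nu:=(T_0)_\#P'$. Then
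$$
\int p\,d\nu=\int_Bp\,dP+\Lambda(p)+\int_{B^c}p\circ T\,dP=\int p\,dP.
$$

**Transport distance.** Comparing $\nu$ first with $T_\#P'$ and then with $T_\#P$ gives
$$W_\infty(\nu,T_\#P)\le(1-\gamma^2)\eta+o(1)+CW_\infty(P',P).$$
It remains to show that $W_\infty(P',P)\to0$.

Fix $\theta>0$, and let $A^\theta$ be the closed Mahalanobis $\theta$-neighborhood of a closed set $A$. Gaussian isoperimetry states that $P(A)=\Phi(z)$ implies $P(A^\theta)\ge\Phi(z+\theta)$ (Borell, 1975). Since $\int\omega\,dP=0$, we also have $P'(A)\le\Phi(z)+C\delta_k\Phi(-|z|)$.

The ratio $(\Phi(z+\theta)-\Phi(z))/\Phi(-|z|)$ is continuous and positive, with limits $1$ at $+\infty$ and $\infty$ at $-\infty$. Its infimum is therefore positive. For large $k$, it follows that $P'(A)\le P(A^\theta)$ for every closed $A$. By Strassen's theorem (1965), this condition yields a coupling of $P'$ and $P$ at Mahalanobis distance at most $\theta$. ∎

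Apply Lemma D.2 to $\Omega$ and to $-\Omega$, and rotate both conclusions by $e^{t\Omega}$. This shows that $P$ and $P_{e^{2t\Omega}}$ lie within distance $\eta$ of laws with equal moments up to order $k$. Now combine Lemma A.2 at $s=2t$ with Lemma A.1. For large $k$, every order-$k$ predictor has Haar-averaged error at least
$$\mathcal E^\star+(1-\gamma)^2c^\star\eta/\sqrt{2k}.$$

### D.2 Upper bound

**Lemma D.3 (Moments determine the scale).** *Fix $\bar\eta>0$, $\gamma\in(0,1)$, and a compact interval $J\subset(0,\infty)$. The following holds for all large $k$ and all $\sigma,\sigma'\in J$. If $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma'^2)$ lie within $W_\infty$-distance $\bar\eta$ of two laws with equal moments up to order $k$, then*
$$|\sigma-\sigma'|<\frac{2\bar\eta}{(1-\gamma)\sqrt{2k}}.$$

*Proof.* Put $z_0:=(1-\gamma)\sqrt{2k}$ and $z_1:=(1-\gamma/2)\sqrt{2k}$. Suppose for contradiction that $\sigma-\sigma'\ge2\bar\eta/z_0$. Let $\alpha:=\bar\eta/\sigma$ and $\lambda:=1-2\alpha/z_0$, so that $0<\sigma'/\sigma\le\lambda$. Let $G\sim\mathcal N(0,1)$.

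Let $F$ be an even polynomial of degree at most $k$, nondecreasing on $[0,\infty)$, with $F(0)=0$. The two laws give the same expectation to $F(\cdot/\sigma)$. Hence $\mathbb EF((|G|-\alpha)_+)\le\mathbb EF(\lambda|G|+\alpha)$, that is,
$$
\int_0^\infty F'(x)D(x)\,dx\le0,\qquad D(x):=\mathbb P(|G|>x+\alpha)-\mathbb P\big(|G|>(x-\alpha)/\lambda\big). \tag{4}
$$
For $x\ge\alpha$, the second threshold minus the first is at least $2\alpha((x-\alpha)/z_0-1)$. For large $k$, we obtain three bounds:

- For $x\ge z_0+\alpha$, we have $D(x)\ge0$.
- For $z_1\le x\le\sqrt{2k}$, the thresholds differ by at least $\alpha\gamma$, so $D(x)\ge2\alpha\gamma\,\phi(x+2\alpha)\ge e^{-C\sqrt k}\phi(x)$.
- For $0\le x\le z_0+\alpha$, we have $D(x)\ge-\mathbb P(|G|>x-\alpha)\ge-e^{C\sqrt k}\phi(x)$.

Let $H_n$ be the Hermite polynomials orthonormal with respect to $\phi$. Choose
$$F'(x):=x^{2j+1}H_n(x)^2,\qquad n:=\lfloor(1-\gamma/2)k/2\rfloor,\qquad j:=\lfloor\gamma k/5\rfloor.$$
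Then $F$ is even, and $\deg F=2n+2j+2\le k$ for large $k$.

The recurrence $xH_n=\sqrt{n+1}H_{n+1}+\sqrt nH_{n-1}$ gives $\int(x/\sqrt n)^{2i}H_n^2\phi\to\binom{2i}{i}$, and the odd moments vanish. Under the density $H_n^2\phi$, the variable $x/\sqrt n$ therefore converges to the arcsine law on $[-2,2]$. We have $z_1/\sqrt n\to2\sqrt{1-\gamma/2}<2$ and $\sqrt{2k}/\sqrt n>2$. The interval $[z_1,\sqrt{2k}]$ thus has mass at least $c$ under this density. Consequently,
$$
\int_0^\infty F'D\ge c\,e^{-C\sqrt k}z_1^{2j+1}-e^{C\sqrt k}(z_0+\alpha)^{2j+1}.
$$
The ratio $(z_1/(z_0+\alpha))^{2j+1}$ grows exponentially in $k$. The right side is therefore positive for large $k$, contradicting (4). ∎

**The predictor.** Call $V$ *consistent* if some law within $W_\infty$-distance $\eta$ of $P_V$ has the observed moments of $yx$ up to order $k$. The true task is always consistent. Define
$$f(x):=\max\{(Vw)^\top x:V\text{ consistent}\},$$
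with value zero if no task is consistent. By tightness and uniform integrability, consistency is a closed condition jointly in $V$ and the moments. The maximum is therefore attained, and $f$ is Borel.

**Location of the consistent tasks.** Fix $\gamma\in(0,1)$. Let $V$ be consistent and put $R:=U^\top V$. First moments give $\|R\mu-\mu\|\le2\eta$.

Work in the coordinates of $U$, project onto a unit vector $u$, and translate by $-u^\top\mu$. This shows that the centered Gaussians with standard deviations $\sigma(u)$ and $\sigma(R^\top u)$ lie within distance $\eta+\|R\mu-\mu\|$ of laws with equal moments up to order $k$.

We use this fact twice. First, Lemma D.3 with $\bar\eta=3\eta$ and Lemma C.2 with $\eta'=\eta$ give $\|R\mu-\mu\|=O(k^{-1/2})$. For large $k$, we may then repeat the argument with $\bar\eta=\eta+\gamma$. It gives
$$
Vw=Ue^\Omega w,\qquad\Omega\in sK_\Sigma,\qquad s:=\frac{2(1+\gamma)(\eta+\gamma)}{(1-\gamma)\sqrt{2k}}.
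$$

**Error.** Because $U$ is consistent, an error on a positive query requires $w^\top a\le\rho$. This has probability $\mathcal E^\star$. An error on a negative query requires the event of Lemma A.3. The total error is therefore at most $\mathcal E^\star+c^\star s/2+o(s)$ on every task. Since $\gamma$ is arbitrary in both the lower and upper bounds, Theorem 3.4 follows. ∎

## E Other Theoretical Results

### E.1 Attacks that do not see the query

Define the *query-blind error* as $\mathbb E_{\mathcal D}\sup_{\tilde{\mathcal D}}\mathcal E_U(f(\cdot\,;\tilde{\mathcal D}))$, where $\tilde{\mathcal D}$ ranges over attacks on the demonstrations $\mathcal D$.

**Theorem E.1.** *The minimax query-blind excess error is bounded away from zero if $\eta\ge\eta^\star$. It is $\Theta(1/\log N)$ if $\eta<\eta^\star$.*

*Proof.* The attack on the demonstrations in Theorem 3.3(a) does not use the query, which proves the first claim. Now let $\eta<\eta^\star$.

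**Lower bound.** Fix $\Omega\in K_\Sigma$ with $\Omega w\ne0$, and put $s:=\eta/\ell$. The coupling in Appendix C.2 makes the attacked demonstrations of $U$ and $Ue^{s\Omega}$ identical with probability $1-o(1)$. On this event, Lemma A.4 bounds the sum of the two excess errors below by $cs^2$. Off this event, both excess errors are nonnegative.

**Upper bound.** In Appendix C.3, choose the first $V\in\mathcal V$ of smallest penalty and predict $(Vw)^\top x$. On the event (3), its penalty is zero, and Lemma C.2 gives $\|Vw-Uw\|\le C/\ell$.

For a unit vector $v$, the robust error of $x\mapsto(Uv)^\top x$ is $\Phi((\rho-v^\top\mu)/\sigma(v))$. This function is smooth on the sphere and minimized at $w$, so it exceeds $\mathcal E^\star$ by at most $C\|v-w\|^2$. The total excess error is $O(\ell^{-2})+O(e^{-c\ell})$. ∎

### E.2 Demonstration complexity

**Theorem E.2.** *Let $d\to\infty$, and suppose that for constants $0<c_1<c_2$,*
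$$
c_1\sqrt d\le\|\mu\|\le c_2\sqrt d,\qquad c_1I\preceq\Sigma\preceq c_2I,\qquad c_1\le\|\mu\|-\rho\le c_2.
$$
*There are $\eta_0,c_0>0$, depending only on $c_1$ and $c_2$, such that the following hold for $\eta\ge\eta_0$.*

(a) *If $N\le\exp(c_0\eta^2d)$, then every predictor has $\bar{\mathcal E}_N(f)\ge\frac12-o(1)$, whereas $\mathcal E^\star\le\Phi(-c_1/\sqrt{c_2})$.*

(b) *Suppose also that $\eta\le\|\mu\|/2$, and that $\mu$ is an eigenvector for a simple eigenvalue at distance at least $c_1$ from the rest of the spectrum. For every $\delta>0$, there is $C_\delta$ such that $N\ge\exp(C_\delta\eta^2d)$ implies $\mathcal E_N^{\rm opt}\le\mathcal E^\star+\delta$ for large $d$.*

*Proof.* In this proof, unsubscripted constants depend only on $c_1$ and $c_2$. Put $v:=\mu/\|\mu\|$.

**Part (a).** The classifier $(Uv)^\top x$ gives the bound on $\mathcal E^\star$. For the lower bound, let $\zeta\sim\mathcal N(0,\Sigma)$ and $\gamma:=\|\mu\|-\rho+1$. Set
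$$
b:=\zeta+\gamma v,\qquad b':=\zeta-\gamma v,\qquad a:=b+(\rho-1)v,\qquad a':=-b'+(\rho-1)v.
$$
Then $a=\mu+\zeta$ and $a'=\mu-\zeta$ both have law $P$. With probability $1-o(1)$, we have $\|\zeta\|\ge\sqrt{c_1d}/2$ and $|v^\top\zeta|\le d^{1/4}$. On this event, for large $d$,
$$\big|\|b\|-\|b'\|\big|\le\frac{2\gamma|v^\top\zeta|}{\|\zeta\|}\le1.$$

Let $R$ be the rotation in the plane of $b$ and $b'$ that takes $b'/\|b'\|$ to $b/\|b\|$. On the same event,
$$
\|R-I\|\le\frac{2\|b-b'\|}{\|b\|}\le\frac{C_1}{\sqrt d},\qquad\|a+Ra'\|\le\|b-Rb'\|+2(\rho-1)\le2\rho,
$$
where $C_1$ depends only on $c_1$ and $c_2$.

Take $a_n'=a_n$, independent of $\zeta$, and let $\Pi$ project onto the plane of rotation. Then
$$\|Ra_n-a_n\|\le C_1c_2+C_1\|\Pi(a_n-\mu)\|/\sqrt d.$$
Since $\Pi$ has rank two, $\mathbb P(\|\Pi(a_n-\mu)\|>t)\le e^{-t^2/(2c_2)}$. Put $\eta_0:=C_1c_2$, $c_0:=1/(4c_2C_1^2)$, and $t:=\eta\sqrt d/C_1$. All $N$ distances are then at most $2\eta$, except with probability $Ne^{-2c_0\eta^2d}=o(1)$. Lemma A.1 proves part (a).

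**Part (b).** We may assume that $N\ge e^d$. By the Vapnik–Chervonenkis inequality, the empirical and true probabilities of all halfspaces differ by at most $N^{-1/3}$, except with probability at most $8(N+1)^{d+1}e^{-N^{1/3}/32}=o(1)$.

Let $t:=\sqrt{(\log N)/2}$, so that $\phi(t+1)=N^{-1/4-o(1)}$ exceeds $N^{-1/3}$. For every unit vector $u$, the empirical $\Phi(t)$-quantile of the clean values $y_nu^\top x_n$ is then within $\sqrt{c_2}$ of $u^\top U\mu+t\sigma(U^\top u)$. An attack changes this quantile by at most $\eta$.

From a fixed countable dense subset of $\mathcal O(d)$, choose the first $V$ for which $u^\top V\mu+t\sigma(V^\top u)$ matches all observed quantiles within $\eta+\sqrt{c_2}+1$. Such a $V$ exists on the event above. Put $R:=U^\top V$. Comparing $u$ with $-u$ gives
$$\|R\mu-\mu\|\le\|\mu\|+C,\qquad\|R\Sigma R^\top-\Sigma\|\le C\eta/t.$$

If $\Sigma v=\lambda v$, the second bound gives $\|(\Sigma-\lambda I)Rv\|\le C\eta/t$. By the spectral gap, $Rv$ is within $C\eta/t$ of $v$ or of $-v$. The first bound excludes $-v$ for large $d$.

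Here $w=v$, and $\|a\|\le C\sqrt d$ with probability $1-o(1)$. On these events, the prediction $(Vv)^\top x$ can err only if $w^\top a\le\rho+C\eta\sqrt d/t$. Its excess error is thus at most $C\eta\sqrt d/t+o(1)$, which is below $\delta$ for large $C_\delta$ and $d$. ∎
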